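\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amssymb,amsmath,amsthm,xspace}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mN}{\mathbb{N}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mZ}{\mathcal{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Be}{\mathsf{B}}
\newcommand{\mSS}{\mathrm{SS}}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\mE}{\textbf{E}\xspace}
\newcommand{\mA}{\textbf{A}\xspace}
\newcommand{\mET}{\textbf{ET}\xspace}
\newcommand{\mNP}{\textbf{NP}\xspace}
\newcommand{\mSD}{\textbf{SD}\xspace}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\mAD}{\mathbf{AD}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Approximate Transfer in Voting Games:\\ A Sharp Logarithmic Bound}
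\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately the transfer axiom must hold in order to single out the Shapley-Shubik power index. The domain consists of all finite voting games on an infinite set of potential players.
If an efficient and anonymous index with the null player property satisfies transfer up to an $\ell^1$ error $\eps$, then it lies within $O(\eps\log n)$ of the Shapley-Shubik index on every game with $n$ non-null players. For a self-dual index, approximate transfer is needed only among games with no veto player.
The order $\eps\log n$ is optimal.
The same sharp bound holds for the Shapley value of monotonic games when additivity is approximate.
\end{abstract}

\section{Introduction}\label{SEC_INTRO}
The index of Shapley and Shubik (1954) is the restriction of the Shapley value (Shapley, 1953) to voting games. It assigns to each voter the probability of turning a losing coalition into a winning one when the voters arrive in random order. Its standard justification is the theorem of Dubey (1975): no other index satisfies efficiency, anonymity, the null player property, and \textit{transfer}. The first three axioms are easy to interpret. Transfer is a numerical identity among four games, and it is much less clear why a measure of power should obey it exactly.

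Several studies have therefore re-examined Dubey's axioms. Laruelle and Valenciano (2001) and Malawski (2002) replaced transfer with conditions on the gains and losses caused by changing a single coalition. Einy and Haimanko (2011) and Haimanko (2025) kept transfer and removed efficiency. Abe (2026) asked how much transfer is needed, and showed that a \textit{self-dual} index need only satisfy it among games with no veto player. These results concern indices that satisfy the axioms exactly. The usual uniqueness proofs give little information about an index that satisfies transfer approximately. They assemble a game from its minimal winning coalitions, so an error can be incurred exponentially many times in the number of players.

This study gives a sharp quantitative answer to Abe's question. We work with finite games on an infinite set of potential players, and we keep efficiency, anonymity, and the null player property. Suppose that the two sides of the transfer identity may differ by $\eps$, summed over all players. We prove that the largest possible distance from the Shapley-Shubik index, on games with $n\geq9$ non-null players, is of order exactly
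\[
\eps\log n .
\]
The upper bound assumes no nonnegativity, monotonicity, or boundedness of the index. Under self-duality, it uses only veto-free transfer. The lower bound is attained by self-dual indices.

Thus, an accuracy of order $1/\log n$ is the threshold. With an error much smaller than this, the axioms still determine power almost exactly. With an error equal to a suitable constant times $1/\log n$, they admit a nonnegative index with the following behavior: in a majority game where each player has one or two votes, the players with one vote hold all the power.

We also obtain the same sharp bound for the Shapley value on monotonic games. Finally, we show that the logarithmic upper bound fails if anonymity is weakened to equal treatment, or if no players outside the game are available. Neither change matters when transfer is exact.

The closest mathematical precedent is the theorem of Kalton and Roberts (1983) that an approximately additive real function on a Boolean algebra is uniformly close to a measure; see also Chierichetti et al.\ (2015) and Feige et al.\ (2020). That theorem does not apply here, since voting games do not form a Boolean algebra and an index is vector-valued. Logarithmic losses for approximately additive maps go back to Ribe (1979) and Kalton and Peck (1979). The difficulty in our lower bound is to produce such a loss while keeping all the other axioms exact. We know of no earlier bound of this kind for approximate transfer.

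Section \ref{SEC_PREL} fixes the notation, and Section \ref{SEC_AX} states the axioms and results. Section \ref{SEC_CONC} concludes. All proofs are in Section \ref{SEC_PROOF}.

\section{Preliminaries}\label{SEC_PREL}
As in Dubey et al.\ (1981), the set of potential players is infinite; we take it to be $\mN$. A \textit{game} is a function $v:2^{\mN}\to\mR$ such that
\begin{itemize}
\item $v(\emptyset)=0$;
\item $v$ is monotonic: $S\subseteq T$ implies $v(S)\leq v(T)$;
\item $v$ has a finite \textit{carrier} $N$: $v(S)=v(S\cap N)$ for all $S$.
\end{itemize}
Write $\mG$ for the set of games and $|v|=v(\mN)$. A \textit{voting game} is a game with values in $\{0,1\}$ and $|v|=1$. Write $\mV$ for the set of voting games and $\mV_N$ for those with carrier $N$. The games $v\vee w$ and $v\wedge w$ are the coalitionwise maximum and minimum. The \textit{dual} of $v$ is $d_v(S)=|v|-v(\mN\setminus S)$.

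Player $i$ is \textit{null} in $v$ if $v(S\cup\{i\})=v(S)$ for all $S$. Let $N_v$ be the set of non-null players and $n_v=|N_v|$. Two players are \textit{symmetric} in $v$ if exchanging them leaves $v$ unchanged. This is an equivalence relation, and the null players form one of its classes. Player $i$ is a \textit{veto player} in $v\in\mV$ if $v(\mN\setminus\{i\})=0$. Let $\mV^*$ be the set of voting games without veto players. In the \textit{unanimity game} $u_T$, the winning coalitions are the supersets of $T$. The games $u_{\{i\}}$ are the \textit{dictator games}.

A \textit{power index} is a map $\phi:\mV\to\ell^1(\mN)$, and a \textit{value} is a map $\phi:\mG\to\ell^1(\mN)$. We write $\|x\|=\sum_i|x_i|$ and $x_S=\sum_{i\in S}x_i$, and $e_i$ is the $i$th unit vector.

Let $\omega=(\omega_i)_{i\in\mN}$ be independent \textit{arrival times}, uniform on $[0,1]$. Define
\[
m_i^v(\omega)=v(\{j\mid\omega_j\leq\omega_i\})-v(\{j\mid\omega_j<\omega_i\}).
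\]
The Shapley value is $\Sh_i(v)=\Ex\, m^v_i$, and the Shapley-Shubik index $\mSS$ is its restriction to $\mV$. For $v\in\mV$, let $\tau_v(\omega)$ be the first time at which the players who have arrived form a winning coalition.

Throughout, $C$ and $c$ denote positive absolute constants, which may change between occurrences.

\section{Axioms and Results}\label{SEC_AX}
\subsection{Axioms}
The following axioms apply to both indices and values. Each is required for all games in the domain.
\begin{itemize}
\item[] \textbf{Efficiency (\mE).} $\sum_i\phi_i(v)=|v|$.
\item[] \textbf{Anonymity (\mA).} $\phi_{\sigma(i)}(\sigma v)=\phi_i(v)$ for every permutation $\sigma$, where $(\sigma v)(\sigma S)=v(S)$.
\item[] \textbf{Equal Treatment (\mET).} $\phi_i(v)=\phi_j(v)$ whenever $i$ and $j$ are symmetric in $v$.
\item[] \textbf{Null Player (\mNP).} $\phi_i(v)=0$ whenever $i\notin N_v$.
\item[] \textbf{Self-Duality (\mSD).} $\phi(d_v)=\phi(v)$.
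\end{itemize}
Anonymity implies equal treatment. For $\eps\geq0$, we relax transfer as follows.
\begin{itemize}
\item[] \textbf{$\eps$-Transfer ($\mT_\eps$).} For all $v,w\in\mV$,
\begin{equation}\label{EQ_T}
\|\phi(v\vee w)+\phi(v\wedge w)-\phi(v)-\phi(w)\|\leq\eps .
\end{equation}
\item[] \textbf{Veto-Free $\eps$-Transfer ($\mT^*_\eps$).} Inequality (\ref{EQ_T}) holds for all $v,w\in\mV^*$.
\end{itemize}
Under efficiency, (\ref{EQ_T}) says that the transfer identity can be restored by moving at most $\eps/2$ units of power among the players. For $\eps=0$, these are the axioms of Dubey (1975) and Abe (2026), respectively.

\subsection{Stability of the Axiomatization}
Our main result bounds the effect of an error in transfer.

\begin{proposition}\label{PROP_UPPER}
Let a power index $\phi$ satisfy \mE, \mA, and \mNP. Suppose that it satisfies either $\mT_\eps$, or both \mSD and $\mT^*_\eps$. Then, for every $v\in\mV$,
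\[
\|\phi(v)-\mSS(v)\|\leq C\eps\log n_v .
\]
\end{proposition}

The proof has two steps. First, a sorting argument shows that the total power of any group is nearly linear in the game, with a loss logarithmic in the number of players. Second, we express $v$, as seen by that group, as a combination of games and groups whose total power is fixed by efficiency and the null player property. The coefficients have bounded absolute sum, and only polynomially many players are used.

To show that the logarithm is necessary, fix $n\geq9$ and let $b$ be the largest odd integer not exceeding $n/3$. Let $\mZ_n$ be the set of weighted majority games in which $b$ players have one vote, $n-b$ players have two votes, and all others have none. A coalition wins if it has more than half of the votes. These games are self-dual and have $n$ non-null players.

\begin{proposition}\label{PROP_LOWER}
For every $n\geq9$, there is a nonnegative power index $\Phi$ that satisfies \mE, \mA, \mNP, \mSD, and $\mT_{C/\log n}$, and that gives zero power to every two-vote player in every $z\in\mZ_n$. In particular, $\|\Phi(z)-\mSS(z)\|\geq4/3$ for these games.
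\end{proposition}

Consider the indices $\mSS+\lambda(\Phi-\mSS)$ with $\lambda>0$. Their transfer error and their distance from $\mSS$ are both proportional to $\lambda$, and they are nonnegative for $\lambda\leq1$. Moreover, two probability vectors are at distance at most $2$. Hence, the two propositions give the following.

\begin{corollary}\label{COR_SHARP}
Let $n\geq9$ and $\eps>0$. Take the supremum of $\|\phi(v)-\mSS(v)\|$ over all $v\in\mV$ with $n_v\leq n$ and all indices $\phi$ satisfying \mE, \mA, \mNP, and $\mT_\eps$. It lies between $c\eps\log n$ and $C\eps\log n$. Over nonnegative indices, it lies between $c\min\{1,\eps\log n\}$ and $C\min\{1,\eps\log n\}$. Both statements remain true when $\mT_\eps$ is replaced with \mSD and $\mT^*_\eps$.
\end{corollary}

Thus, self-duality compensates for the restriction to veto-free games at the cost of at most a constant factor. It does not change the order of accuracy that transfer must have.

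The result extends to values, with additivity relaxed as follows.
\begin{itemize}
\item[] \textbf{$\eps$-Additivity ($\mAD_\eps$).} For all $v,w\in\mG$, $\|\phi(v+w)-\phi(v)-\phi(w)\|\leq\eps(|v|+|w|)$.
\end{itemize}

\begin{proposition}\label{PROP_TU}
If a value $\phi$ satisfies \mE, \mA, \mNP, and $\mAD_\eps$, then
$\|\phi(v)-\Sh(v)\|\leq C\eps|v|\log n_v$ for every nonzero $v\in\mG$.
Conversely, for every $n\geq9$ and $\eps>0$, some value satisfying these axioms and \mSD is at distance at least $c\eps\log n$ from $\Sh$ on $\mZ_n$.
\end{proposition}

Abe (2026) fixes a finite player set and assumes equal treatment instead of anonymity. Each of these changes destroys the logarithmic bound.

\begin{proposition}\label{PROP_NEEDED}
Let $\eps>0$, and let $n\geq12$ be a multiple of $4$. In each of the following cases, there are an index $\phi$ and a voting game $v$ with $n_v=n$ such that $\|\phi(v)-\mSS(v)\|\geq c\eps\sqrt n$.
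\begin{itemize}
\item[(i)] $\phi$ is defined on $\mV$ and satisfies \mE, \mET, \mNP, \mSD, and $\mT_\eps$.
\item[(ii)] $\phi$ is defined on $\mV_N$, where $|N|=n$, and satisfies \mE, \mA (for permutations of $N$), \mNP, \mSD, and $\mT_\eps$ there.
\end{itemize}
\end{proposition}

On the other hand, the proof of Proposition \ref{PROP_UPPER} for a given $v$ takes place within a set of at most $n_v^C$ players. On a fixed finite player set $N$, its conclusion therefore still holds for all games with $n_v\leq|N|^c$.

\section{Conclusion}\label{SEC_CONC}
With an infinite set of potential players, Dubey's characterization tolerates an error in transfer, and amplifies it by a factor of order $\log n$ in the worst case. The same holds with self-duality and veto-free transfer, and for Shapley's characterization on monotonic games. A case for the Shapley-Shubik index on committees of a given size therefore need not rest on an exact identity. However, no fixed positive tolerance works for committees of all sizes. We leave open whether nonnegativity restores the threshold $1/\log n$ for anonymous indices on a fixed set of $n$ players.

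\section{Proofs}\label{SEC_PROOF}

We use the theorem of Ajtai et al.\ (1983): for every $M\geq2$, there is a fixed sequence of at most $CM\log M$ operations that sorts every list of $M$ numbers, where each operation replaces the entries in two prescribed positions with their minimum and maximum. The duality step that opens the next proof follows Chierichetti et al.\ (2015).

\medskip
\noindent\textbf{Lemma A1.}
Let $|N|=m\geq2$. Suppose that $f:\mV_N\to\mR$ satisfies
$|f(v\vee w)+f(v\wedge w)-f(v)-f(w)|\leq\eps$ for all $v,w\in\mV_N$.
Then there is a linear functional $L$ on $\mR^{2^N}$ with $|f-L|\leq C\eps\log m$ on $\mV_N$.
\begin{proof}
Choose $L$ to minimize $\Lambda=\max_{\mV_N}|f-L|$, and replace $f$ with $f-L$. The hypothesis is preserved because $v+w=(v\vee w)+(v\wedge w)$. Assume that $\Lambda>0$.

The convex hull of $\{v\mid f(v)=\Lambda\}\cup\{-v\mid f(v)=-\Lambda\}$ contains $0$. Otherwise, some linear functional would be positive on this set, and subtracting a small multiple of it from $f$ would reduce $\Lambda$. Since $v(N)=1$ for every $v$, the two parts have equal weight in a convex combination that equals $0$. Hence, there are random voting games $v^+$ and $v^-$ with $f(v^\pm)=\pm\Lambda$ and $\Ex v^+=\Ex v^-$.

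Let $t=16m^2$ and $M=64m^3$. Draw independent copies $v^\pm_1,\dots,v^\pm_M$, and put $X=\sum_j(v_j^+-v_j^-)$. By Hoeffding's inequality,
\[
\Pr[|X(S)|>t]\leq2e^{-t^2/(2M)}=2e^{-2m}\qquad\text{for each }S\subseteq N.
\]
Since $2^{m+1}e^{-2m}<1$, we can fix a draw with $|X(S)|\leq t$ for all $S\subseteq N$.

The functions $h^+(S)=2t|S|$ and $h^-(S)=2t|S|+X(S)$ are integer-valued and monotonic. They vanish at $\emptyset$ and equal $M/2$ at $N$. Thus, $h^\pm$ is the sum of the $M/2$ voting games $\mathbf 1[h^\pm\geq k]$, $k=1,\dots,M/2$. Append these games to the list $v_1^\pm,\dots,v_M^\pm$. We obtain two lists of $3M/2$ voting games with the same sum. The total of $f$ is at least $M\Lambda/2$ on the first list and at most $-M\Lambda/2$ on the second.

Apply the sorting operations to both lists, using $\wedge$ and $\vee$. Each operation changes the total of $f$ by at most $\eps$. For each coalition, the operations sort the corresponding zeros and ones. The final list is therefore determined by the sum of the games, so the two final lists coincide. It follows that $M\Lambda\leq C\eps M\log M$.
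\end{proof}

The next lemma is a quantitative use of the decomposition of voting games in Abe (2026).

\medskip
\noindent\textbf{Lemma A2.}
Let $\phi$ satisfy \mSD and $\mT^*_\eps$, and let $3\leq|N|<\infty$. There is a map $\tilde\phi$ on $\mV_N$ that satisfies (\ref{EQ_T}) with $3\eps$ in place of $\eps$, and such that $\|\tilde\phi(v)-\phi(v)\|\leq\eps$ for every non-dictator game $v\in\mV_N$.
\begin{proof}
Let $\alpha(S)=\mathbf 1[|S\cap N|\geq|N|-1]$ and $\beta(S)=\mathbf 1[|S\cap N|\geq2]$. Then $\alpha\leq\beta=d_\alpha$. The veto-free games in $\mV_N$ are those with $v\geq\alpha$. Duality reverses the order and exchanges $\vee$ with $\wedge$. By \mSD, inequality (\ref{EQ_T}) therefore holds within $\{v\leq\beta\}$ as well as within $\{v\geq\alpha\}$. Define
\[
\tilde\phi(v)=\phi(v\wedge\alpha)+\phi((v\vee\alpha)\wedge\beta)+\phi(v\vee\beta)-\phi(\alpha)-\phi(\beta).
\]
Each of the three maps applied to $v$ preserves $\vee$ and $\wedge$, and has its range in one of these two classes. This gives the bound $3\eps$.

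If $v\geq\alpha$, then $\tilde\phi(v)=\phi(v\wedge\beta)+\phi(v\vee\beta)-\phi(\beta)$. If $v\leq\beta$, then $\tilde\phi(v)=\phi(v\wedge\alpha)+\phi(v\vee\alpha)-\phi(\alpha)$. In both cases, $\tilde\phi(v)$ is within $\eps$ of $\phi(v)$. A game in neither class has both a veto player and a winning singleton, so it is a dictator game.
\end{proof}

Until the end of the proof of Proposition \ref{PROP_UPPER}, let $\phi$ satisfy its hypotheses, and put $D=\phi-\mSS$. For $v\in\mV$ and $S\subseteq\mN$, let $P_{v,S}(p,q)$ be the probability that a random coalition wins, when players join independently, with probability $p$ in $S$ and probability $q$ outside $S$. This polynomial is a restriction of the multilinear extension of Owen (1972).

\medskip
\noindent\textbf{Lemma A3.}
For every $m\geq2$, there are a number $\eta_m\leq C\eps\log m$ and a linear functional $\ell_m$ on the polynomials in $(p,q)$ such that $\ell_m(1)=0$ and
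\[
|D_S(v)-\ell_m(P_{v,S})|\leq\eta_m
\]
for every $S\subseteq\mN$ and every $v\in\mV$ with $2\leq n_v\leq m$.
\begin{proof}
Let $N$ be the union of disjoint $m$-element sets $N_1$ and $N_2$. Apply Lemma A1 to $D_{N_1}$ under $\mT_\eps$, and to $(\tilde\phi-\mSS)_{N_1}$ under \mSD and $\mT_\eps^*$. In either case, we obtain a linear $L$ with $|D_{N_1}-L|\leq\eta_m\leq C\eps\log m$ on the non-dictator games in $\mV_N$.

By \mA, $D_{N_1}$ is invariant under the permutations of $N$ that preserve $N_1$. Averaging $L$ over them preserves the bound. We may therefore assume that
\[
L(v)=\sum_{T\subseteq N}\lambda(|T\cap N_1|,|T\cap N_2|)\,v(T).
\]
The polynomials $p^i(1-p)^{m-i}q^j(1-q)^{m-j}$, $0\leq i,j\leq m$, are linearly independent. Let $\ell_m$ take the values $\lambda(i,j)$ on them, and extend it linearly in any way. Then $L(v)=\ell_m(P_{v,N_1})$. Since $v(\emptyset)=0$, the coefficient $\lambda(0,0)$ is free, and we choose it so that $\ell_m(1)=0$.

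For general $v$ and $S$, take a permutation $\sigma$ that maps $N_v\cap S$ into $N_1$ and $N_v\setminus S$ into $N_2$. Then $P_{v,S}=P_{\sigma v,N_1}$. By \mA and \mNP, we also have $D_S(v)=D_{N_1}(\sigma v)$.
\end{proof}

It remains to show that $\ell_m(P_{v,S})$ is small. The argument is in the spirit of the theorem of Neyman (1977) that continuous values of non-atomic games are diagonal. It uses a variation norm of the kind introduced by Aumann and Shapley (1974).

Let $\Gamma_r=\{0,1/r,\dots,1\}$, and let $F$ be a function on $[0,1]^s$ or $\Gamma_r^s$, where $s\leq3$. Define its \textit{variation} by
\[
\var F=\inf\Big\{\sum_{j=1}^2\big(F_j(1,\dots,1)-F_j(0,\dots,0)\big)\ \Big|\ F=F_1-F_2,\ F_1\text{ and }F_2\text{ nondecreasing}\Big\}.
\]
Variation is subadditive. It does not increase under restriction to a grid, or under composition with a nondecreasing map of the arguments. If $F$ is $K$-Lipschitz in each variable, then $\var F\leq9K$, as one sees by taking $F_2=K\sum_ix_i$.

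The \textit{Bernstein polynomial} of $F$ is $\Be_rF(x)=\Ex F(X_1/r,\dots,X_s/r)$, where the $X_i$ are independent binomial variables with parameters $(r,x_i)$. For a function $U$ of three variables, put
\[
U^\sharp(p,q)=U(p,q,q)+U(q,p,q)+U(q,q,p).
\]

\noindent\textbf{Lemma A4.}
Let $2\leq r\leq m/3$. For all $F:\Gamma_r^3\to\mR$ and $g:\Gamma_r\to\mR$,
\[
|\ell_m((\Be_rF)^\sharp)|\leq3\eta_m\var F,\qquad
|\ell_m(\Be_rg(p))|\leq\eta_m\var g,\qquad
|\ell_m(\Be_rg(q))|\leq\eta_m\var g.
\]
\begin{proof}
A nondecreasing $F$ is a constant plus a nonnegative combination of nonconstant, nondecreasing, $\{0,1\}$-valued functions, with coefficients summing to $F(1,1,1)-F(0,0,0)$. Since $\ell_m(1)=0$, it suffices to treat one such function.

Take disjoint $r$-element sets $S_1,S_2,S_3$, and define the voting game
\[
v(T)=F\big(|T\cap S_1|/r,\ |T\cap S_2|/r,\ |T\cap S_3|/r\big).
\]
It is not a dictator game, because $r\geq2$. We have $\sum_jP_{v,S_j}=(\Be_rF)^\sharp$, while $\sum_jD_{S_j}(v)=0$ by \mE and \mNP. Lemma A3 gives the first inequality.

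For the other two, make the same reduction and let $v(T)=g(|T\cap S_1|/r)$. Then $P_{v,S_1}=\Be_rg(p)$, $P_{v,\emptyset}=\Be_rg(q)$, and $D_{S_1}(v)=D_\emptyset(v)=0$.
\end{proof}

Write $\|F\|_{C^j}$ for the largest supremum norm, on the unit cube, of a partial derivative of order at most $j$. For a smooth function $P$ on $[0,1]^2$, set
\[
g_1(t)=\int_0^t\partial_1P(s,s)\,ds,\qquad g_2(t)=P(t,t)-g_1(t),\qquad R(p,q)=P(p,q)-g_1(p)-g_2(q).
\]
Both $R$ and $\partial_1R$ vanish when $p=q$. Taylor's formula gives
\begin{equation}\label{EQ_DEC}
P=g_1(p)+g_2(q)+(p-q)^2h(p,q),\qquad h(p,q)=\int_0^1(1-s)\,\partial_1^2R(q+s(p-q),q)\,ds .
\end{equation}
We have $\|g_i\|_{C^j}\leq C\|P\|_{C^j}$ for $1\leq j\leq6$, and $\|h\|_{C^j}\leq C\|P\|_{C^{j+2}}$ for $0\leq j\leq4$.

The next lemma is a crude estimate, which we will apply only to an approximation error.

\medskip
\noindent\textbf{Lemma A5.}
Let $Q(p,q)$ be a polynomial of total degree at most $k$, where $k\geq2$ and $m\geq3(k^4+1)$. Then $|\ell_m(Q)|\leq C\eta_m\|Q\|_{C^3}$.
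\begin{proof}
Apply (\ref{EQ_DEC}) to $Q$, and put $U(x,y,z)=(x-y)(x-z)h(x,y)$. Then
\[
Q=g_1(p)+g_2(q)+U^\sharp .
\]
The functions $g_1,g_2,U$ are polynomials of degree at most $k$, with $C^1$ norms at most $C\|Q\|_{C^3}$. Let $r=k^4+1$. By Lemma A4, it suffices to prove the following: a polynomial $G$ of degree at most $k$ in at most three variables equals $\Be_rF$ for some $F$ with $\var F\leq C\|G\|_{C^1}$.

Let $j\geq k^4$. The operator $\Be_j$ preserves the space of univariate polynomials of degree at most $k$. On this space, Taylor's formula and the Markov brothers' inequality $\|g'\|_\infty\leq2k^2\|g\|_\infty$ give
\[
\|\Be_jg-g\|_\infty\leq\frac{\|g''\|_\infty}{8j}\leq\frac12\|g\|_\infty .
\]
Hence, $\Be_j$ has an inverse of norm at most $2$ there. The coefficients of $g$ in the basis $\binom ji x^i(1-x)^{j-i}$ are values of $\Be_j^{-1}g$, so they are bounded by $2\|g\|_\infty$. Apply this one variable at a time. In any product of at most three such bases of degrees at least $k^4$, the coefficients of a polynomial of degree at most $k$ are bounded by $8$ times its supremum norm.

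Now let $F$ be the array of coefficients of $G$ in degree $r$ in each variable, so that $G=\Be_rF$. Expand $\partial_iG$ in degree $r-1$ in variable $i$ and degree $r$ in the others. Its coefficients are $r$ times the successive differences of $F$ in direction $i$. Thus, $F$ is $8\|G\|_{C^1}$-Lipschitz in each variable on the grid, as required.
\end{proof}

The following lemma is the central step. It is a smooth version of the observation that
$U(x,y,z)=R(x,\operatorname{median}(x,y,z))$ satisfies $U^\sharp=R$ and $\var U\leq\var R$.

\medskip
\noindent\textbf{Lemma A6.}
Let $v\in\mV$ have $n=n_v\geq2$, and let $S\subseteq\mN$. There are smooth functions $g_1,g_2$ on $[0,1]$ and $U$ on $[0,1]^3$, each with variation at most $C$ and $C^4$ norm at most $n^C$, such that
\[
P_{v,S}=g_1(p)+g_2(q)+U^\sharp .
\]
\begin{proof}
Apply (\ref{EQ_DEC}) to $P=P_{v,S}$. The function $P$ is nondecreasing, with $P(0,0)=0$ and $P(1,1)=1$. Since $g_i'(t)=\partial_iP(t,t)\geq0$, we get $\var g_1+\var g_2\leq1$ and $\var R\leq2$.

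A derivative of $P$ of order $j$ is a sum of at most $n^j$ derivatives of the multilinear extension of $v$, each bounded by $2^j$. Hence, $\|g_i\|_{C^4}\leq Cn^4$, and $\|h\|_{C^j}\leq Cn^{j+2}$ for $j\leq4$.

Fix a smooth function $\chi:\mR\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Let $\delta=n^{-2}$ and $\chi_\delta(t)=\chi(t/\delta)$.

\textit{Near the diagonal.} Define
\[
U_0(x,y,z)=(x-y)(x-z)\,h(x,y)\,\chi_\delta(x-y)\,\chi_\delta(y-z).
\]
Then $U_0^\sharp=R\,\chi_\delta(p-q)$. On the support of $U_0$, we have $|x-y|\leq2\delta$ and $|x-z|\leq4\delta$. Its first derivatives are therefore bounded by $C(\delta n^2+\delta^2n^3)\leq C$. Thus, $U_0$ and $U_0^\sharp$ have variation at most $C$.

\textit{Away from the diagonal.} The function $R_1=R-U_0^\sharp$ has variation at most $C$ and vanishes when $|p-q|\leq\delta$. Put
\[
R_+(p,q)=R_1(p,\min\{p,q\}),\qquad R_-(p,q)=R_1(p,\max\{p,q\}).
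\]
These functions have variation at most $C$ and sum to $R_1$. They are smooth, because $R_1$ vanishes near the diagonal. Moreover, $R_+=0$ when $p-q\leq\delta$, and $R_-=0$ when $p-q\geq-\delta$.

Let $s(t)=\int_0^{|t|}(1-\chi_\delta(a))\,da$. This function is smooth, with $s(0)=0$, $|s'|\leq1$, and $\max\{0,|t|-2\delta\}\leq s(t)\leq|t|$. Define
\[
M_\pm(y,z)=\tfrac12\big(y+z\pm s(y-z)\big).
\]
Both functions are smooth and nondecreasing, and both lie between $y$ and $z$. In addition, $M_+\geq\max\{y,z\}-\delta$ and $M_-\leq\min\{y,z\}+\delta$.

Set $U_\pm(x,y,z)=R_\pm(x,M_\pm(y,z))$. Then $\var U_\pm\leq C$ and $U_\pm(p,q,q)=R_\pm(p,q)$. If $x\in\{y,z\}$, then $x-M_+\leq\delta$ and $x-M_-\geq-\delta$, so $U_\pm(x,y,z)=0$. Hence, $U_\pm^\sharp=R_\pm$.

The function $U=U_0+U_++U_-$ satisfies $U^\sharp=R$ and $\var U\leq C$. Since $1/\delta=n^2$, the chain and product rules give $\|U\|_{C^4}\leq n^C$.
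\end{proof}

\noindent\textbf{Proposition \ref{PROP_UPPER}.}
Under \mE, \mA, \mNP, and either $\mT_\eps$ or both \mSD and $\mT^*_\eps$, we have $\|\phi(v)-\mSS(v)\|\leq C\eps\log n_v$.
\begin{proof}
We first recall the standard estimate
\begin{equation}\label{EQ_BERN}
\|\Be_rF-F\|_{C^3}\leq C\,r^{-1/2}\|F\|_{C^4}\qquad(r\geq3).
\end{equation}
To verify it, let $\gamma$ be a multi-index of order at most $3$. Then $\partial^\gamma\Be_rF(x)$ equals $1+O(1/r)$ times the expected forward difference quotient of $F$, of order $\gamma$ and step $1/r$, at $X/r$. Here the $X_i$ are independent binomial variables with parameters $(r-\gamma_i,x_i)$. The quotient is an average of $\partial^\gamma F$ over points within distance $C/r$ of $X/r$, and $\Ex|X_i/r-x_i|\leq C/\sqrt r$. This proves (\ref{EQ_BERN}).

If $n_v=1$, then \mE and \mNP give $D(v)=0$. Let $n=n_v\geq2$ and $S=\{i\mid D_i(v)>0\}$. By \mE, $\|D(v)\|=2D_S(v)$. Take $g_1,g_2,U$ from Lemma A6. By (\ref{EQ_BERN}), there is an integer $r$ with $n<r\leq n^C$ such that
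\[
Q=P_{v,S}-\Be_rg_1(p)-\Be_rg_2(q)-(\Be_rU)^\sharp
\]
satisfies $\|Q\|_{C^3}\leq1$. The function $Q$ is a polynomial of total degree at most $3r$.

Let $m=3((3r)^4+1)$. Lemma A5 gives $|\ell_m(Q)|\leq C\eta_m$, and Lemma A4 gives the same bound for each of the three Bernstein terms. Hence, $|\ell_m(P_{v,S})|\leq C\eta_m$. By Lemma A3,
\[
\|D(v)\|\leq C\eta_m\leq C\eps\log m\leq C\eps\log n. \qedhere
\]
\end{proof}

We turn to the lower bounds. Fix $n\geq9$, so that $b\geq3$ and $n/9\leq b\leq n/3$. The total number of votes, $W=2n-b$, is odd. For $z\in\mZ_n$, let $A_z$ and $B_z$ be the sets of two-vote and one-vote players.

After one player of each type is removed, the others can form every total from $0$ to $W-3$. The total $(W-1)/2$ shows that all $n$ players are non-null. The total $(W-3)/2$ shows that the two types are not symmetric. Since $|A_z|\neq|B_z|$, the game $z$ determines both sets. Let $y^z$ be the uniform probability vector on $B_z$.

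\medskip
\noindent\textbf{Lemma B1.}
Let $v\in\mV$ and $z\in\mZ_n$. Suppose that there are $k\geq1$ disjoint pairs of players such that the members of each pair are symmetric in $v$ but have different numbers of votes in $z$. Then $\Pr[\tau_v=\tau_z]\leq72/\sqrt k$.
\begin{proof}
Each pair meets $N_z$, so $k\leq n$. Let $X_t$ be the number of votes in $z$ that have arrived by time $t$. It has mean $tW$ and variance at most $n$. By Chebyshev's inequality, $\Pr[\tau_z\notin[1/4,3/4]]\leq32/n$.

Call a pair \textit{split} if one member arrives before $1/4$ and the other after $3/4$. The number $s$ of split pairs is binomial with parameters $(k,1/8)$. Hence, $\Pr[s<k/16]\leq32/k$.

Condition on the set of split pairs, on the unordered arrival times within each of them, and on all other arrival times. This determines $\tau_v$, because the paired players are symmetric in $v$. The early members of the split pairs are then chosen by independent fair coins. If $\tau_v\in[1/4,3/4]$, then $X_{\tau_v}$ is a constant plus a sum of $s$ nonzero numbers with independent uniform signs. By Erd\H{o}s (1945), such a sum takes any given value with probability at most $2^{-s}\binom{s}{\lfloor s/2\rfloor}\leq s^{-1/2}$.

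Finally, $\tau_v=\tau_z$ requires $X_{\tau_v}\in\{(W+1)/2,(W+3)/2\}$. Its probability is therefore at most $32/n+32/k+8/\sqrt k\leq72/\sqrt k$.
\end{proof}

For $v\in\mG$, define a measure on the pairs $(\omega,i)$ by
\[
\mu_v(H)=\Ex\sum_i m_i^v(\omega)\,\mathbf 1[(\omega,i)\in H].
\]
It is nonnegative, additive in $v$, and has total mass $|v|$. Let $H_z=\{(\omega,i)\mid\omega_i=\tau_z(\omega)\}$. For a voting game $v$, we have $\mu_v(H_z)=\Pr[\tau_v=\tau_z]$. Put $\rho=144/\sqrt b\leq C/\sqrt n$.

\medskip
\noindent\textbf{Lemma B2.}
For all $v\in\mG$ and $z,z'\in\mZ_n$,
\[
\text{(i)}\quad\mu_v(H_z)\,y^z_{\mN\setminus N_v}\leq\rho|v|,
\qquad\qquad
\text{(ii)}\quad\mu_v(H_z\cap H_{z'})\,\|y^z-y^{z'}\|\leq\rho|v|.
\]
\begin{proof}
(i) Let $k=|B_z\setminus N_v|$, and assume that $k\geq1$. By taking level sets, write $v$ as a nonnegative combination of voting games with carrier $N_v$. The coefficients sum to $|v|$. Pair the $k$ players of $B_z\setminus N_v$ with distinct players outside $N_v\cup N_z$. Lemma B1 applies to each voting game in the combination. The left-hand side is thus at most $|v|(72/\sqrt k)(k/b)\leq\rho|v|$.

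(ii) Let $k=|B_z\setminus B_{z'}|$, so that $\|y^z-y^{z'}\|=2k/b$. Again, assume that $k\geq1$. Each of these $k$ players belongs to $A_{z'}$ or is null in $z'$. Both classes have at least $b$ members outside $B_z$, since $n-2b\geq b$. We can therefore pair the $k$ players with distinct players outside $B_z$ who are symmetric to them in $z'$. By Lemma B1,
\[
\mu_v(H_z\cap H_{z'})\leq|v|\Pr[\tau_{z'}=\tau_z]\leq72|v|/\sqrt k .
\]
Multiplying by $2k/b$ proves (ii).
\end{proof}

We now construct the deviating index. Given $v$, we select $k$ games in $\mZ_n$ whose pivotal players agree with that of $v$ as often as possible. Whenever such an agreement occurs, the pivotal player's share goes to the one-vote players of the selected game. The selection is not additive in $v$, but its errors telescope when we average over $k=1,2,4,\dots$.

\medskip
\noindent\textbf{Lemma B3.}
There is a nonnegative value $\Phi$ that satisfies \mE, \mA, \mNP, \mSD, and $\mAD_{C/\log n}$, with $\Phi(z)=y^z$ for every $z\in\mZ_n$.
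\begin{proof}
\textit{Construction.} For a finite family $F\subseteq\mZ_n$, let $H_F=\bigcup_{z\in F}H_z$. If $(\omega,i)\in H_F$, let $\psi_F(\omega,i)$ be the average of $y^z$ over the $z\in F$ with $(\omega,i)\in H_z$. Otherwise, let $\psi_F(\omega,i)=e_i$. Define
\[
\Psi_F(v)=\int\psi_F\,d\mu_v .
\]
This vector is nonnegative and additive in $v$, and its coordinates sum to $|v|$. By Lemma B2(i), it gives at most $|F|\rho|v|$ to the null players of $v$. Remove that amount and divide it equally among $N_v$. The resulting vector $\Psi'_F(v)$ satisfies
\begin{equation}\label{EQ_NULL}
\|\Psi'_F(v)-\Psi_F(v)\|\leq2|F|\rho|v|.
\end{equation}
For $v=0$, both vectors are $0$.

Let $c_k(v)=\max_{|F|\leq k}\mu_v(H_F)$. Call $F$ \textit{$k$-optimal} for $v$ if it has the fewest members among the families attaining this maximum. Neither $\mu_v(H_F)$ nor $\Psi'_F(v)$ changes when $F$ is relabeled by a permutation that fixes $N_v$ pointwise. Up to such relabelings, there are finitely many families of size at most $k$. Hence, the maximum exists, and the $k$-optimal families give finitely many distinct vectors $\Psi'_F(v)$. Let $\Phi^k(v)$ be the average of these vectors.

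The value $\Phi^k$ is nonnegative and satisfies \mE, \mA, and \mNP. For $z\in\mZ_n$, we have $c_k(z)=1$. Moreover, $\mu_z(H_{z'})=1$ only if $z'=z$, since distinct voting games have distinct pivot times with positive probability. Thus, $\{z\}$ is the only $k$-optimal family for $z$, and $\Phi^k(z)=y^z$.

\textit{The error for a given $k$.} Put $\Delta_k(v)=c_{2k}(v)-c_k(v)$. Let $u=v+w$, and let $F,F',G$ be $k$-optimal for $v,w,u$, respectively. Since $|F\cup G|\leq2k$ and $\mu_v\leq\mu_u$,
\[
\mu_v(H_G\setminus H_F)\leq\Delta_k(v),\qquad
\mu_v(H_F\setminus H_G)\leq\mu_u(H_F\setminus H_G)\leq\Delta_k(u).
\]
Outside $H_F\cup H_G$, the functions $\psi_F$ and $\psi_G$ agree. On $H_F\cap H_G$,
\[
\|\psi_F-\psi_G\|\leq\sum_{z\in F}\sum_{z'\in G}\mathbf 1_{H_z\cap H_{z'}}\,\|y^z-y^{z'}\| .
\]
Lemma B2(ii) therefore gives
\[
\|\Psi_F(v)-\Psi_G(v)\|\leq2\Delta_k(v)+2\Delta_k(u)+k^2\rho|v|.
\]
The same estimate holds with $F'$ and $w$ in place of $F$ and $v$. Use $\Psi_G(u)=\Psi_G(v)+\Psi_G(w)$ and (\ref{EQ_NULL}), and then average over the choices of the three vectors. We obtain
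\begin{equation}\label{EQ_K}
\|\Phi^k(u)-\Phi^k(v)-\Phi^k(w)\|\leq2\Delta_k(v)+2\Delta_k(w)+4\Delta_k(u)+5k^2\rho|u|.
\end{equation}

\textit{Averaging.} Let $J=\lceil(\log_2n)/8\rceil$ and $\bar\Phi=\frac1J\sum_{j=0}^{J-1}\Phi^{2^j}$. For every game $v$, the sum $\sum_j\Delta_{2^j}(v)$ telescopes and is at most $|v|$. Also, $4^{J-1}\leq n^{1/4}$. By (\ref{EQ_K}),
\[
\|\bar\Phi(u)-\bar\Phi(v)-\bar\Phi(w)\|\leq\Big(\frac6J+5n^{1/4}\rho\Big)|u|\leq\frac{C|u|}{\log n}.
\]
Finally, set $\Phi(v)=\frac12(\bar\Phi(v)+\bar\Phi(d_v))$. Duality is additive, commutes with permutations, preserves $|v|$ and $N_v$, and fixes every $z\in\mZ_n$. Hence, $\Phi$ has all the stated properties.
\end{proof}

\noindent\textbf{Proposition \ref{PROP_LOWER}.}
For $n\geq9$, some nonnegative index $\Phi$ satisfying \mE, \mA, \mNP, \mSD, and $\mT_{C/\log n}$ gives zero power to $A_z$, and has $\|\Phi(z)-\mSS(z)\|\geq4/3$, for every $z\in\mZ_n$.
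\begin{proof}
Restrict the value in Lemma B3 to $\mV$. Since $v+w=(v\vee w)+(v\wedge w)$, the axiom $\mAD_\eps$ implies $\mT_{4\eps}$. The index $\mSS$ gives a two-vote player at least as much as a one-vote player. Hence, $\mSS_{A_z}(z)\geq(n-b)/n\geq2/3$, whereas $y^z_{A_z}=0$. It follows that $\|y^z-\mSS(z)\|\geq4/3$.
\end{proof}

\noindent\textbf{Proposition \ref{PROP_TU}.}
Under \mE, \mA, \mNP, and $\mAD_\eps$, we have $\|\phi(v)-\Sh(v)\|\leq C\eps|v|\log n_v$ for nonzero $v\in\mG$. For $n\geq9$, this order is attained on $\mZ_n$ by a self-dual value.
\begin{proof}
For the lower bound, take $\Sh+c\eps(\log n)(\Phi-\Sh)$ with $\Phi$ from Lemma B3.

For the upper bound, let $D=\phi-\Sh$. Adding games along a balanced binary tree gives
\begin{equation}\label{EQ_TREE}
\Big\|D\Big(\sum_{j=1}^kv_j\Big)-\sum_{j=1}^kD(v_j)\Big\|\leq\eps\lceil\log_2k\rceil\sum_{j=1}^k|v_j|.
\end{equation}
By \mE, \mA, and \mNP, $D$ vanishes on every game whose non-null players are all symmetric. This covers the case $n_v=1$.

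Fix $N$ with $|N|=n\geq2$, and let $\Lambda$ be the supremum of $\|D(v)\|/|v|$ over the nonzero games with carrier $N$. We first check that $\Lambda$ is finite. Write $v=\sum_Ta_Tu_T$, where $|a_T|\leq2^n|v|$. Then
\[
v+\sum_{a_T<0}|a_T|u_T=\sum_{a_T>0}a_Tu_T .
\]
Applying (\ref{EQ_TREE}) to both sides bounds $\|D(v)\|/|v|$ in terms of $n$ and $\eps$.

Now let $t=|v|/(2n)$ and $v'=\sum_{k=1}^{2n}t\,\mathbf 1[v\geq kt]$. The power index $w\mapsto\phi(tw)/t$ satisfies \mE, \mA, \mNP, and $\mT_{4\eps}$. Proposition \ref{PROP_UPPER} and (\ref{EQ_TREE}) give $\|D(v')\|\leq C\eps|v|\log n$.

Let $a(S)=t|S\cap N|$ and $v''=v+a-v'$. Since $0\leq v-v'<t$, the function $v''$ is monotonic. It is thus a game with carrier $N$, and $|v''|=|v|/2$. Using $v+a=v'+v''$ and $D(a)=0$, we get
\[
\|D(v)\|\leq\|D(v')\|+\|D(v'')\|+3\eps|v|\leq\big(C\eps\log n+\Lambda/2\big)|v|.
\]
Taking the supremum gives $\Lambda\leq C\eps\log n$.
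\end{proof}

\noindent\textbf{Proposition \ref{PROP_NEEDED}.}
Let $n\geq12$ be a multiple of $4$. The distance from $\mSS$ can be at least $c\eps\sqrt n$ if (i) \mA is weakened to \mET, or (ii) the player set is fixed and has $n$ members.
\begin{proof}
In each case, we construct a map $\psi'$ with the following properties. Its coordinates sum to zero. It satisfies \mNP, \mSD, and the relevant symmetry axiom. It is uniformly within $C/\sqrt n$ of a map satisfying exact transfer. Finally, $\|\psi'(v)\|\geq c$ for some $v$ with $n_v=n$. The index $\mSS+c\eps\sqrt n\,\psi'$ then has the required properties.

Case (i). Fix one game $z\in\mZ_n$, and let $x$ be $y^z$ minus the uniform probability vector on $A_z$. The map $\psi(v)=\mu_v(H_z)\,x$ satisfies exact transfer.

Define $x^v$ in three steps. Average $x$ within each symmetry class of non-null players of $v$. Set the coordinates of the null players to zero. Then subtract the multiple of $\mSS(v)$ that makes the sum zero.

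Let $k\leq n$ be the largest number of pairs as in Lemma B1, and let $Y\in\{A_z,B_z\}$. On a symmetry class $K$ of $v$, the first two steps change the indicator vector of $Y$ by at most $2\min\{|K\cap Y|,|K\setminus Y|\}$ in norm. These minima sum to at most $k$. The third step at most doubles the change in $x$, so $\|x^v-x\|\leq Ck/n$.

By Lemma B1, the map $v\mapsto\mu_v(H_z)\,x^v$ is within $C/\sqrt n$ of $\psi$. It satisfies \mET and \mNP, and its value at $z$ is $x$, which has norm $2$. Let $\psi'(v)$ be the average of its values at $v$ and $d_v$.

Case (ii). For $v\in\mV_N$ and $i\in N$, define
\[
a_i(v)=2^{-n}\sum_{S\subseteq N}(-1)^{|S\setminus\{i\}|}v(S),\qquad
\psi_i(v)=a_i(v)-\frac1n\sum_{j\in N}a_j(v).
\]
The map $\psi$ is linear and anonymous, and its coordinates sum to zero. It is self-dual, because $a_i(d_v)=(-1)^na_i(v)$.

Suppose that $j\in N$ is null in $v$. Then $a_i(v)=0$ for $i\neq j$, and
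\[
a_j(v)=2^{1-n}\sum_t(-1)^t\binom{n-1}{t}\bar v(t),
\]
where $\bar v(t)$ is the average of $v$ over the $t$-element subsets of $N\setminus\{j\}$. The function $\bar v$ is nondecreasing from $0$ to $1$, so it is a convex combination of the functions $\mathbf 1[t\geq k]$. Since $\big|\sum_{t\geq k}(-1)^t\binom{n-1}t\big|=\binom{n-2}{k-1}$, we obtain $\|\psi(v)\|\leq C/\sqrt n$. We may therefore set $\psi'(v)=\psi(v)$ if $N_v=N$, and $\psi'(v)=0$ otherwise.

Take $A\subseteq N$ with $|A|=n/2$. Let $S\subseteq N$ win in $v$ if $|S|>n/2$, or if $|S|=n/2$ and $|S\cap A|>n/4$. Then $N_v=N$, and
\[
\psi_A(v)-\psi_{N\setminus A}(v)=2^{1-n}\sum_{S\subseteq N}(-1)^{|S|}v(S)\big(|S\setminus A|-|S\cap A|\big).
\]
By symmetry, only the coalitions of size $n/2$ contribute. Let $X=|S\cap A|$ for a uniformly random coalition $S$ of that size. Then
\[
\|\psi'(v)\|\geq4\cdot2^{-n}\binom n{n/2}\,\Ex\max\{X-n/4,0\}.
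\]
By Stirling's formula, $2^{-n}\binom n{n/2}\geq c/\sqrt n$, and $X$ takes each value with probability at most $C/\sqrt n$. Since $X$ is symmetric about $n/4$, the expectation is at least $c\sqrt n$. Hence, $\|\psi'(v)\|\geq c$.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Abe, T. (2026). Self-duality and transfer in voting games. arXiv:2606.01018.
\item Ajtai, M., Koml\'os, J., Szemer\'edi, E. (1983). Sorting in $c\log n$ parallel steps. \textit{Combinatorica} 3, 1--19.
\item Aumann, R.J., Shapley, L.S. (1974). \textit{Values of Non-Atomic Games}. Princeton University Press.
\item Chierichetti, F., Das, A., Dasgupta, A., Kumar, R. (2015). Approximate modularity. \textit{Proceedings of FOCS 2015}.
\item Dubey, P. (1975). On the uniqueness of the Shapley value. \textit{International Journal of Game Theory} 4, 131--139.
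\item Dubey, P., Neyman, A., Weber, R.J. (1981). Value theory without efficiency. \textit{Mathematics of Operations Research} 6, 122--128.
\item Einy, E., Haimanko, O. (2011). Characterization of the Shapley-Shubik power index without the efficiency axiom. \textit{Games and Economic Behavior} 73, 615--621.
\item Erd\H{o}s, P. (1945). On a lemma of Littlewood and Offord. \textit{Bulletin of the American Mathematical Society} 51, 898--902.
\item Feige, U., Feldman, M., Talgam-Cohen, I. (2020). Approximate modularity revisited. \textit{SIAM Journal on Computing} 49; arXiv:1612.02034.
\item Haimanko, O. (2025). On subgame consistency of the Shapley-Shubik power index. Discussion Paper 25-02, Ben-Gurion University of the Negev.
\item Kalton, N.J., Peck, N.T. (1979). Twisted sums of sequence spaces and the three space problem. \textit{Transactions of the American Mathematical Society} 255, 1--30.
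\item Kalton, N.J., Roberts, J.W. (1983). Uniformly exhaustive submeasures and nearly additive set functions. \textit{Transactions of the American Mathematical Society} 278, 803--816.
\item Laruelle, A., Valenciano, F. (2001). Shapley-Shubik and Banzhaf indices revisited. \textit{Mathematics of Operations Research} 26, 89--104.
\item Malawski, M. (2002). Equity properties of the Shapley value as a power index. \textit{Control and Cybernetics} 31(1).
\item Neyman, A. (1977). Continuous values are diagonal. \textit{Mathematics of Operations Research} 2, 338--342.
\item Owen, G. (1972). Multilinear extensions of games. \textit{Management Science} 18, P64--P79.
\item Ribe, M. (1979). Examples for the nonlocally convex three space problem. \textit{Proceedings of the American Mathematical Society} 73, 351--355.
\item Shapley, L.S. (1953). A value for $n$-person games. In \textit{Contributions to the Theory of Games II}, 307--317. Princeton University Press.
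\item Shapley, L.S., Shubik, M. (1954). A method for evaluating the distribution of power in a committee system. \textit{American Political Science Review} 48, 787--792.
\end{list}
}

\end{document}
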